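# On the Complexity of Verifying First- and Second-Order Constraint Qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how hard it is to decide whether a constraint qualification holds at a rational point, when the constraints are rational polynomials of bounded degree. Abadie's condition is complete for $\forall\exists\mathbb R$, the second level of the real polynomial hierarchy. So is the weakest condition that ensures the strong second-order optimality condition for all multipliers. Guignard's condition is complete for the subclass with Boolean universal variables, the error bound condition is $\forall\mathbb R$-complete, and the constant rank condition is coNP-complete. These lower bounds hold already for quadratic constraints. In contrast, the Abadie-type second-order conditions of Andreani, Behling, Haeser and Silva can be decided with polynomially many exact arithmetic operations and comparisons, counted at unit cost.

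**Keywords:** Nonlinear optimization, Constraint qualifications, Second-order optimality conditions, Computational complexity.

**AMS Classification:** 90C46, 90C30, 90C60

## 1 Introduction

A necessary optimality condition allows us to discard a candidate point only when the constraint qualification (CQ) behind it is known to hold. Linear independence and the Mangasarian-Fromovitz condition (MFCQ) can be verified by linear algebra and linear programming. Weaker first-order conditions include the constant rank CQ [24], the error bound condition, and the conditions of Abadie [1] and Guignard [22]. The last one is the weakest possible [21].

Second-order conditions with a single multiplier are more demanding, since MFCQ does not imply them [10, 11]. They follow from constant rank assumptions [5, 26], which have recently been weakened further [6], and from MFCQ with additional hypotheses [12]. Andreani, Behling, Haeser and Silva [4] showed that it suffices to impose Abadie's condition on a suitable set of constraints written as equalities. Haeser and Ramos [23] characterized the weakest conditions that ensure several second-order properties.

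The purpose of this research is to find hypotheses that are weak and can still be verified. Abadie's condition is commonly described as intractable to check, see for instance [29]. Hardness theorems are available for local optimality [27] and for conditions that ensure the existence of solutions [2]. However, we know of no classification of the constraint qualifications themselves. This paper provides one for polynomial constraints of bounded degree, with rational coefficients, at a rational point.

| Condition | Complexity | Theorem |
|---|---|---|
| Abadie-type conditions of [4] | polynomial in unit-cost exact arithmetic | 3.2 |
| Constant rank; second-order regularity under MFCQ | coNP-complete | 5.2 |
| Error bound | $\forall\mathbb R$-complete | 4.2 |
| Guignard | $\forall\cdot\exists\mathbb R$-complete | 4.1 |
| Abadie; second-order regularity | $\forall\exists\mathbb R$-complete | 3.1 |

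Here *second-order regularity* is the weakest condition that ensures the strong second-order condition for all multipliers. The classes are defined in Section 2.

The lower bounds also apply to conditions that have not yet been proposed. Every CQ implied by Abadie's is hard for both $\Pi_2^p$ and $\exists\mathbb R$. Every condition on the constraints alone that is implied by constant rank and ensures the strong second-order condition is coNP-hard. Moreover, unless $\exists\mathbb R=\forall\mathbb R$, no necessary optimality condition in $\exists\mathbb R$, which includes the usual sequential ones, implies KKT under Abadie's CQ.

We rely on a normal form of Schaefer and Štefankovič [28] and on the elimination of infinitesimals used by Bürgisser and Cucker [18]. The algebraic core of Theorem 3.2 follows the zero test for algebraic power series of Balaji et al. [13].

Section 2 fixes the definitions and the computational model. Section 3 treats Abadie's condition and the conditions of [4]. Section 4 treats Guignard's condition and the error bound, and Section 5 treats systems that satisfy MFCQ. Section 6 concludes.

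## 2 Basic definitions

Consider the problem

$$
\min f_0(x)\quad\text{s.t.}\quad f_i(x)=0,\ i\in\mathcal I,\qquad f_j(x)\le 0,\ j\in\mathcal J, \tag{1}
$$

with feasible set $\Omega$, Lagrangian $L$, and a feasible point $x^*$. Let $\mathcal A$ be the set of inequalities active at $x^*$, and put $g_\ell=\nabla f_\ell(x^*)$ and $H_\ell=\nabla^2f_\ell(x^*)$. The tangent cone $\mathcal T$ consists of the limits of $t_k(x^k-x^*)$ with $t_k\ge0$, $x^k\in\Omega$ and $x^k\to x^*$. It is contained in the linearized cone

$$
\mathcal L=\{d\mid g_i^\top d=0,\ i\in\mathcal I;\ \ g_j^\top d\le0,\ j\in\mathcal A\}.
$$

**Definition 2.1.** A *constraint qualification* is a property of the constraints at $x^*$ which ensures that $x^*$ is a KKT point for every smooth objective that it minimizes locally. In particular:

- *Abadie's CQ* is $\mathcal T=\mathcal L$, and *Guignard's CQ* is $\operatorname{cl\,conv}\mathcal T=\mathcal L$.
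- The *error bound condition* is $\operatorname{dist}(x,\Omega)^2\le\kappa V(x)$ near $x^*$ for some $\kappa$, where $V=\sum_{\mathcal I}f_i^2+\sum_{\mathcal J}\max(f_j,0)^2$. It implies Abadie's CQ.
- *CRCQ* asks that the gradients indexed by each subset of $\mathcal I\cup\mathcal A$ have constant rank near $x^*$. *RCRCQ* asks this only for subsets that contain $\mathcal I$.

**Definition 2.2.** A Lagrange multiplier $(\lambda,\mu)$ satisfies the *strong second-order condition* (SSOC) if $d^\top\nabla^2_{xx}L(x^*,\lambda,\mu)d\ge0$ on the critical cone $\mathcal C=\{d\in\mathcal L\mid g_0^\top d\le0\}$. It satisfies the *weak* condition (WSOC) if this holds on $\tau=\{d\mid g_\ell^\top d=0,\ \ell\in\mathcal I\cup\mathcal A\}$.

The constraints are *second-order regular* at $x^*$ if, for every $C^2$ objective minimized locally at $x^*$, multipliers exist and all of them satisfy SSOC.

We fix a degree bound $D\ge2$. An instance consists of rational polynomials of degree at most $D$ and a rational feasible point, written in binary. After a translation we may assume $x^*=0$. Reductions are polynomial-time many-one reductions on a Turing machine.

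The classes $\exists\mathbb R$, $\forall\mathbb R$ and $\forall\exists\mathbb R$ consist of the problems reducible to deciding sentences over the reals with the indicated blocks of quantifiers. A problem belongs to $\forall\cdot\exists\mathbb R$ if its positive instances $w$ are those with $(w,\beta)\in X$ for all binary strings $\beta$ of some polynomial length, where $X\in\exists\mathbb R$. One has $\mathrm{NP}\subset\exists\mathbb R$ and $\Pi_2^p\cup\exists\mathbb R\subset\forall\cdot\exists\mathbb R\subset\forall\exists\mathbb R$. None of these inclusions is known to be strict.

By [28], deciding sentences

$$
\forall\xi\in[0,1]^a\ \ \exists\eta\in[0,1]^b:\ P(\xi,\eta)=0, \tag{2}
$$

where $P$ is an integer polynomial whose degree is bounded by an absolute constant, is $\forall\exists\mathbb R$-complete. For $a=0$ it is $\exists\mathbb R$-complete.

If $\xi$ ranges over $\{0,1\}^a$ instead, the problem is complete for $\forall\cdot\exists\mathbb R$. To see hardness, reduce $X$ to the case $a=0$, padding so that the number of variables and the length of the coefficients depend only on $|w|$. The bits of the coefficients are computed from $\beta$ by a Boolean circuit of polynomial size. Give each gate an existential variable and an equation $\gamma=1-\gamma_1\gamma_2$, write each coefficient as a linear combination of its bits, and add the squares of all equations.

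We also need the following standard lemma, see [18]. The notation $\varepsilon_3\ll\varepsilon_2\ll\varepsilon_1\ll1$ means: for all small $\varepsilon_1>0$, for all $\varepsilon_2>0$ small enough given $\varepsilon_1$, and so on.

**Lemma 2.1.** *Let $\Phi(\varepsilon_1,\varepsilon_2,\varepsilon_3)$ be an existential, or universal, formula of bounded degree. There is $M=2^N$, with $N$ a fixed polynomial in the size of $\Phi$, such that $\Phi$ holds for $\varepsilon_3\ll\varepsilon_2\ll\varepsilon_1\ll1$ if and only if it holds at $\varepsilon_i=2^{-M^i}$. Hence deciding this belongs to $\exists\mathbb R$, respectively $\forall\mathbb R$.*

*Proof.* By quantifier elimination [14], $\Phi$ is a Boolean combination of sign conditions on integer polynomials of degree at most $B$ with coefficients bounded by $2^B$, where $\log B$ is polynomial in the size of $\Phi$. Take $M>B+1$. At the stated point, distinct monomials are distinct powers of $2^{-M}$, and they are ordered as in the iterated limit. The dominant term decides the sign, because the others add up to at most $2^{B+1-M}<1$ times its monomial. Finally, $2^{-M^i}$ is defined by $iN$ squarings of $1/2$. $\square$

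## 3 Abadie-type Conditions

Our main construction stores the universal variables of (2) in a tangent direction. It stores the existential variables in terms of fourth order, which the linearized cone cannot see.

Let $\Delta$ be the unit simplex of $\mathbb R^{a+1}$, with coordinates $\zeta_0,\dots,\zeta_a$. Let $E(\zeta,\omega)=0$ be a system of polynomial equations of bounded degree, and define the compact set

$$
S=\{\zeta\in\Delta\mid E(\zeta,\omega)=0\text{ for some }\omega\in[0,1]^c\}.
$$

We may assume that the components $E_k$ are quadratic. It suffices to name each monomial by a new unknown in $[0,1]$, equated to the product of a variable and a shorter monomial.

Let $K=\{z\in\mathbb R^{a+1}\mid Az\le0\}$ be a polyhedral cone. For $z\ne0$ put $\zeta(z)=(z_i^2/\|z\|^2)_i$, and define the closed cone

$$
K_S=\{0\}\cup\{z\in K\setminus\{0\}\mid \zeta(z)\in S\}.
$$

Let $\hat E_k(q,w,y)$ be the quadratic form $q^2E_k(w/q,y/q)$. In the variables $x=(z,p,s,q,w,y)$, consider the quadratic constraints

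$$
\begin{aligned}
&p_i=z_i^2,\qquad s=\textstyle\sum_ip_i,\qquad q=s^2,\qquad w_i=s\,p_i,\\
&\hat E_k(q,w,y)=0,\qquad 0\le y_j\le q,\qquad Az\le0,
\end{aligned}\tag{3}
$$

at the point $x^*=0$.

**Lemma 3.1.** *System (3) has the following properties.*

1. *Every feasible point has $z\in K_S$. Moreover, $\mathcal L=K\times\{0\}$ and $\mathcal T=K_S\times\{0\}$.*
2. *If $K_S=K$, the system satisfies Abadie's CQ and is second-order regular.*
3. *If $K=\mathbb R^{a+1}$ and $g_0=0$, then $\tau=\mathcal L$ and $d^\top\nabla^2_{xx}L\,d=d^\top H_0d$ for all $d\in\tau$ and all multipliers.*

*Proof.* The linearized constraints force $p=0$, $s=0$, $q=0$, $w=0$ and then $y=0$. This gives $\mathcal L$.

A feasible point with $z=0$ is the origin. If $z\neq0$, then $q=\|z\|^4$, $w=q\zeta(z)$ and $y=q\omega$ with $\omega\in[0,1]^c$ and $E(\zeta(z),\omega)=0$. Thus $z\in K_S$, and the other coordinates are $O(\|z\|^2)$. Conversely, each $z\in K_S$ extends to a feasible point, and then the arc

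$$
x(t)=(tz,\ t^2p,\ t^2s,\ t^4q,\ t^4w,\ t^4y),\qquad t\ge0,
$$

is feasible. This proves item 1.

Suppose that $K_S=K$ and that the origin minimizes $f_0$ locally. Abadie's CQ holds, so multipliers exist. Take any multiplier and any $d=(z,0)\in\mathcal C$. Stationarity gives $\mu_jg_j^\top d=0$ for all $j$. Hence, along the arc, the constraints $Az\le0$ contribute nothing to $L$, while the bounds on $y$ contribute $O(t^4)$. As in [4, Lemma 3.2],

$$
0\le f_0(x(t))-f_0(0)=L(x(t),\lambda,\mu)-L(0,\lambda,\mu)+O(t^4)=\tfrac{t^2}{2}\,d^\top\nabla^2_{xx}L\,d+o(t^2).
$$

This proves item 2.

For item 3, stationarity with respect to $s$ shows that $s=\sum p_i$ has multiplier zero. Stationarity with respect to $p_i$ then shows the same for $p_i=z_i^2$. No other constraint involves $z$. $\square$

We can now state the main result.

**Theorem 3.1.** *Abadie's CQ and second-order regularity are $\forall\exists\mathbb R$-complete. More precisely, from a sentence (2) one can compute in polynomial time a quadratic system that satisfies Guignard's CQ at the origin and has the following properties.*

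1. *If the sentence is true, the system satisfies Abadie's CQ and is second-order regular.*
2. *If the sentence is false, Abadie's CQ fails, and the origin is a global minimizer of a quadratic objective for which no multiplier satisfies WSOC.*

*Proof.* We may assume $a\ge1$. Use (3) with $K=\mathbb R^{a+1}$, $\omega=(\xi,\eta)$ and the equations

$$
\xi_i(\zeta_0+\zeta_i)=\zeta_i\quad(i=1,\dots,a),\qquad \zeta_0(1-\zeta_0)P(\xi,\eta)=0 .
$$

The first group has a solution $\xi\in[0,1]^a$ for every $\zeta\in\Delta$. The last equation is trivial at the vertices of $\Delta$. Thus $K_S$ contains all coordinate axes, and Guignard's CQ holds.

If the sentence is true, then $S=\Delta$ and Lemma 3.1 gives item 1.

If it is false, the points $\xi$ that admit no $\eta$ form a nonempty relatively open subset of the cube. Choose one in $(0,1)^a$, and let $\zeta\in\Delta$ be proportional to $(1,\xi_1/(1-\xi_1),\dots,\xi_a/(1-\xi_a))$. Then $0<\zeta_0<1$ and the first group of equations determines $\xi$, so $\zeta\notin S$. Hence there is a unit vector $\bar z\notin K_S$, and Abadie's CQ fails. Since $K_S$ is closed and symmetric,

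$$
\theta:=\max\{(\bar z^\top z)^2\mid z\in K_S,\ \|z\|=1\}<1 .
$$

The objective $f_0=\theta\|z\|^2-(\bar z^\top z)^2$ is nonnegative on $\Omega$. By Lemma 3.1, every multiplier gives $d^\top\nabla^2_{xx}L\,d=2(\theta-1)<0$ for $d=(\bar z,0)\in\tau$. This proves item 2.

It remains to show membership in $\forall\exists\mathbb R$. Abadie's CQ is the sentence

$$
\forall d\in\mathcal L\ \ \forall\varepsilon>0\ \ \exists t\in(0,\varepsilon)\ \ \exists e:\ \|e-d\|<\varepsilon,\ te\in\Omega .
$$

Second-order regularity need only be tested on quadratic objectives. Indeed, if the origin locally minimizes a $C^2$ function $f_0$ on $\Omega$, it also locally minimizes $g_0^\top x+\frac12x^\top H_0x+\delta\|x\|^2$ for each $\delta>0$. This function has the same multipliers and critical cone, and we may let $\delta\to0$.

Therefore regularity fails if and only if there exist $g_0$, $H_0$, $\varepsilon>0$, $d$, $\lambda$, $\mu$ such that both of the following hold:

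- $g_0^\top x+\frac12x^\top H_0x\ge0$ for all $x\in\Omega$ with $\|x\|\le\varepsilon$;
- either $d\in\mathcal L$ and $g_0^\top d<0$, or $(\lambda,\mu)$ is a multiplier, $d\in\mathcal C$ and $d^\top\nabla^2_{xx}L\,d<0$.

This is an $\exists\forall$ sentence. $\square$

Items 1 and 2 show that the weakest condition ensuring WSOC or SSOC, for one multiplier or for all of them, is $\forall\exists\mathbb R$-hard in each of the four cases. The second-order hypothesis of Bazaraa, Sherali and Shetty [15], recalled in [4, Theorem 3.3], is hard as well. It reduces to Abadie's CQ when the objective and the multiplier are zero.

The conditions introduced in [4] behave very differently. At a KKT point, let $\mathcal A^+$ be the set of inequalities that have a positive entry in some multiplier. The conditions are the following.

- **(A1)** The system $f_\ell=0$, $\ell\in\mathcal I\cup\mathcal A$, satisfies Abadie's CQ.
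- **(A2)** The tangent cone of the system $f_\ell=0$, $\ell\in\mathcal I\cup\mathcal A^+$, contains $\mathcal C$.
- **(A3)** MFCQ holds, and every system obtained by deleting one equation from the system in (A2) satisfies $C^2$-KTCQ. This means that each of its linearized directions is the velocity at $x^*$ of a $C^2$ curve of solutions.

At a local minimizer they give, respectively, WSOC for all multipliers, SSOC for all multipliers, and WSOC for some multiplier [4, Theorems 3.1, 3.2 and 4.1].

To test them, let $h_1,\dots,h_m$ be rational polynomials of degree at most $D$ that vanish at the origin, where their Jacobian has rank $r$ and kernel $U$. After reordering and a rational linear change of coordinates $x=(u,y)$, we have $U=\{y=0\}$ and $h_i=y_i+(\text{higher-order terms})$ for $i\le r$. Replacing $h_i(x)$ by $h_i(cx)/c$ for a common denominator $c$, and rescaling the remaining equations, we may assume that all coefficients are integers.

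The equations $F:=(h_1,\dots,h_r)=0$ define an analytic function $y=\varphi(u)$ with $\varphi(0)=0$ and $\varphi'(0)=0$. Put

$$
\psi_\ell(u)=h_\ell(u,\varphi(u)),\qquad \ell>r .
$$

The *order* of a power series is the least degree of its nonzero terms. The zero series has infinite order.

**Lemma 3.2.** *The following are equivalent for the system $h=0$ at the origin.*

1. *$C^2$-KTCQ holds.*
2. *Abadie's CQ holds.*
3. *The tangent cone has nonempty interior relative to $U$.*
4. *Every $\psi_\ell$ vanishes identically.*
5. *Every $\psi_\ell$ has order greater than $D^{r+1}$.*

*Proof.* Clearly $1\Rightarrow2\Rightarrow3$ and $4\Rightarrow5$. The curves $t\mapsto(td,\varphi(td))$ show that $4\Rightarrow1$.

Suppose that some $\psi_\ell$ is not zero, and let $\pi$ be its homogeneous part of lowest degree. Every tangent vector $(d,0)$ satisfies $\pi(d)=0$, so item 3 fails.

Now choose $d$ with $\pi(d)\ne0$, and consider the $r+1$ equations $F(td,y)=0$, $h_\ell(td,y)=0$ in $(t,y)\in\mathbb C^{r+1}$. The origin is an isolated solution, with local algebra $\mathbb C\{t\}/(\psi_\ell(td))$. Its multiplicity is therefore the order of $\psi_\ell$. Bézout's inequality for isolated solutions [20, Section 12.3] bounds it by $D^{r+1}$, so item 5 fails. $\square$

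The order in item 5 can indeed be exponential. For the system $y_1=u^2$, $y_{k+1}=y_k^2$ for $k<r$, $y_r=0$, one finds $\psi=u^{2^r}$. Computing the Taylor coefficients one at a time is thus too slow, and we use Newton's method instead.

A *straight-line program* is a sequence of additions, subtractions and multiplications that starts from $1$ and from the variables, if there are any. PosSLP is the problem of deciding whether a program without variables computes a positive integer [3].

**Theorem 3.2.** *Abadie's CQ for a system of equalities reduces to PosSLP. At a KKT point of a polynomial instance, each of (A1), (A2) and (A3) can be decided in polynomial time with a PosSLP oracle, and hence with polynomially many exact arithmetic operations and comparisons.*

*Proof.* Define polynomial vectors $y^k(u)$ and matrices $W^k(u)$ by $y^0=0$, $W^0=I$ and

$$
y^{k+1}=y^k-W^kF(u,y^k),\qquad W^{k+1}=W^k\big(2I-F_y(u,y^{k+1})W^k\big).
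$$

Let $J=F_y(u,\varphi(u))$, so that $J(0)=I$. We claim that $y^k-\varphi$ and $W^k-J^{-1}$ have order at least $2^k$. This is clear for $k=0$. Assuming it for $k$, we have

$$
y^{k+1}-\varphi=(I-W^kJ)(y^k-\varphi)+(\text{terms of order at least }2^{k+1}),
$$

which gives the first assertion for $k+1$. The matrix $\tilde J=F_y(u,y^{k+1})$ then agrees with $J$ below order $2^{k+1}$. The identity $I-\tilde JW^{k+1}=(I-\tilde JW^k)^2$ gives the second assertion.

Take the least $k$ with $2^k>D^{r+1}$, and set

$$
R(u)=\sum_{\ell>r}h_\ell(u,y^k(u))^2,\qquad \nu=2D^{r+1}.
$$

By Lemma 3.2, Abadie's CQ holds if and only if $R$ has order greater than $\nu$. The polynomial $R$ is computed by a program of polynomial length $\sigma$. By induction on the steps, a program of length $\sigma$ produces degree at most $2^\sigma$ and coefficients whose absolute values add up to at most $2^{2^\sigma}$.

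Let $M=2^{\sigma+2}$ and $\bar u_i=2^{M^i}$. At $\bar u$ the monomials of $R$ are distinct powers of $2^M$, and in each homogeneous part the largest term exceeds the sum of the others. No nonzero homogeneous part of $R$ therefore vanishes at $\bar u$. Hence $\hat R(t)=R(t\bar u)\ge0$ has the same order as $R$.

By repeated squaring, $\hat R$ has a program of polynomial length $\hat\sigma$. Put $C=2^{2^{\hat\sigma}}$ and $\varepsilon=1/(4C)$. Since $\hat R$ has integer coefficients:

- if its order is $j\le\nu$, then $\hat R(\varepsilon)\ge\varepsilon^j-C\varepsilon^{j+1}\ge\frac34\varepsilon^\nu$;
- if its order exceeds $\nu$, then $\hat R(\varepsilon)\le C\varepsilon^{\nu+1}=\frac14\varepsilon^\nu$.

Thus Abadie's CQ holds if and only if $\varepsilon^\nu-2\hat R(\varepsilon)>0$. Computing $\varepsilon^\nu$ by binary powering, and carrying numerators and positive denominators separately, turns this into one instance of PosSLP.

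This settles (A1). The set $\mathcal A^+$ is found, and MFCQ is tested, by linear programming. By [4, equation (2) and Corollary 3.2], $\mathcal C$ has nonempty interior in the subspace $\{d\mid g_\ell^\top d=0,\ \ell\in\mathcal I\cup\mathcal A^+\}$. Lemma 3.2 then shows that (A2) is equivalent to Abadie's CQ for its system of equalities. By the same lemma, (A3) requires one such test for each deleted equation. $\square$

The numbers in this algorithm may have exponentially many digits, so Theorem 3.2 is not a polynomial bound for Turing machines. A deterministic bound of that kind would have strong consequences.

**Proposition 3.1.** *Deciding whether a straight-line program computes the integer zero reduces to Abadie's CQ for quadratic equalities.*

*Proof.* Let the program compute $v_0=1,v_1,\dots,v_m$, with $m\ge1$. Impose $y_0=z_0=t$. For a step $v_k=v_iv_j$, impose $y_k=y_iy_j$. For a step $v_k=v_i\pm v_j$, impose $y_k=y_iz_j\pm y_jz_i$. In both cases impose $z_k=z_iz_j$.

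The solutions form the curve $z_k=t^{e_k}$, $y_k=v_kt^{e_k}$, with $e_k\ge2$ for $k\ge1$. After adding the equation $y_m=0$, the linearized cone is still a line. The feasible set is the whole curve if $v_m=0$, and the origin otherwise. $\square$

This zero test is equivalent to identity testing for arithmetic circuits [3]. A deterministic polynomial-time algorithm for it would imply circuit lower bounds that are presently unknown [25].

## 4 First-Order Conditions

Guignard's CQ only requires the generators of the polyhedral cone $\mathcal L$ to lie in $\operatorname{cl\,conv}\mathcal T$. This makes its universal quantifier discrete, in contrast with Theorem 3.1.

**Theorem 4.1.** *Guignard's CQ is $\forall\cdot\exists\mathbb R$-complete. Every constraint qualification that is implied by Abadie's CQ, or by second-order regularity, is $\forall\cdot\exists\mathbb R$-hard for quadratic constraints.*

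*Proof.* Consider a sentence $\forall\beta\in\{0,1\}^a\ \exists\eta\in[0,1]^b:P(\beta,\eta)=0$, with $a\ge1$. Use (3) with $K=\{z\mid0\le z_i\le z_0,\ i=1,\dots,a\}$, $\omega=(\beta,\gamma,\eta)$ and the equations

$$
\beta_i(1-\beta_i)=0,\qquad(2\beta_i-1)(2\zeta_i-\zeta_0)=\gamma_i,\qquad P(\beta,\eta)=0 .
$$

For nonzero $z\in K$ and $\zeta=\zeta(z)$ we have $0\le\zeta_i\le\zeta_0\le1$ and $\zeta_0>0$. Since $\gamma_i\in[0,1]$, the first two groups say that $\beta_i$ is a nearest integer to $\zeta_i/\zeta_0$.

If the sentence is true, then $K_S=K$. By Lemma 3.1, Abadie's CQ and second-order regularity hold.

If it fails at $\bar\beta$, then $(1,\bar\beta)\notin K_S$. The section of $K_S$ by $z_0=1$ is a compact subset of the cube that misses the vertex $\bar\beta$, and so its convex hull misses $\bar\beta$ too. Hence some linear function of $z$ is nonnegative on $K_S$ and negative at $(1,\bar\beta)$. For this objective the origin is a global minimizer but not a KKT point. No constraint qualification can hold, which proves the lower bounds.

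For the upper bound, recall that $\mathcal L$ is generated by integer vectors of polynomial length. Guignard's CQ holds if and only if every vector $d\in\mathcal L$ of that length lies in $\operatorname{cl\,conv}\mathcal T$. It suffices to show that this last property belongs to $\exists\mathbb R$. With $n$ the number of variables, consider the formula

$$
\exists\,x^1,\dots,x^n\in\Omega\ \ \exists\,t_1,\dots,t_n\ge0:\quad \|x^i\|\le\varepsilon_3,\quad \varepsilon_2\|t_ix^i\|\le1,\quad \Big\|d-\sum_it_ix^i\Big\|\le\varepsilon_1 .
$$

If $d\in\operatorname{cl\,conv}\mathcal T$, then by Carathéodory's theorem $d$ is a limit of sums of $n$ tangent vectors. The formula therefore holds for $\varepsilon_3\ll\varepsilon_2\ll\varepsilon_1\ll1$.

Conversely, suppose that it holds in this sense. Fix $\varepsilon_1$ and $\varepsilon_2$ and let $\varepsilon_3\to0$. Along a subsequence, the bounded vectors $t_ix^i$ converge to tangent vectors whose sum is within $\varepsilon_1$ of $d$. Thus $d\in\operatorname{cl\,conv}\mathcal T$, and Lemma 2.1 completes the proof. $\square$

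Convergence of algorithms is usually proved through sequential optimality conditions, such as AKKT [7] and AKKT2 [9]. These assert that, for every $\varepsilon>0$, some point and multipliers pass a test with tolerance $\varepsilon$. They belong to $\exists\mathbb R$ by Lemma 2.1, after writing positive semidefinite matrices as $X^\top X$. It is observed in [16] that the known algorithms need stronger assumptions than Guignard's to reach KKT points. The next result gives a general obstruction to closing this gap.

**Corollary 4.1.** *Let $\mathcal O$ be a condition that holds at every local minimizer, and suppose that deciding $\mathcal O$ on polynomial instances belongs to $\exists\mathbb R$. If $\mathcal O$ implies KKT at every point that satisfies Abadie's CQ, then $\exists\mathbb R=\forall\mathbb R$.*

*Proof.* Use (3) with $a=0$, $K=[0,\infty)$, the single equation $P(\omega)=0$, and the objective $f_0=-z$. If $P$ has a zero in the cube, Abadie's CQ holds and KKT fails, so $\mathcal O$ fails. Otherwise $\Omega=\{0\}$, so $\mathcal O$ holds. The complement of an $\exists\mathbb R$-complete problem thus belongs to $\exists\mathbb R$. $\square$

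The error bound condition does suffice for the augmented Lagrangian method to produce bounded multiplier estimates [8]. It lies on the first level of the hierarchy.

**Theorem 4.2.** *The error bound condition is $\forall\mathbb R$-complete. Every condition that is implied by it and implies Abadie's CQ is $\forall\mathbb R$-hard for quadratic constraints.*

*Proof.* For constraints with locally Lipschitz derivatives, the error bound is equivalent to the inequality $\|\nabla V\|^2\ge cV$ near $x^*$ for some $c>0$ [8]. That is, for all small $\varepsilon>0$,

$$
\forall x:\quad\|x\|\le\varepsilon\ \Rightarrow\ \varepsilon V(x)\le\|\nabla V(x)\|^2 .
$$

The maxima in $V$ can be named by further universal variables, so Lemma 2.1 gives membership in $\forall\mathbb R$.

For hardness, let $P(\eta)$ be as in (2) with $a=0$. Lemma 2.1 provides $M=2^N$ such that $P$ has no zero in the cube if and only if $P^2\ge2^{-M}$ there. Let $\hat P$ be a homogenization of $P$ of degree $k\ge1$, and define

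$$
G(z)=(z_0/2)^Mz_0^{2k}-z_0^M\hat P(z)^2,\qquad K=\{z\mid0\le z_i\le z_0,\ i=1,\dots,b\}.
$$

Then $G\le0$ on $K$ if and only if $P$ has no zero in the cube.

The form $G$ is computed from $z$ in polynomially many steps, each a product or a rational linear combination of earlier values. Introduce a variable $y_i$ and an equation for each step. These equations describe the graph $y=Y(z)$ of a polynomial map with $Y(0)=0$. Add the constraints $z\in K$ and $y_{\rm last}\le0$. Since $G$ has no linear part, $\mathcal L$ projects onto $K$.

If $G\le0$ on $K$, then $\Omega$ is the graph of $Y$ over $K$. Near the origin, $\|y-Y(z)\|=O(\sqrt V)$ by induction on the steps, and $\operatorname{dist}(z,K)=O(\sqrt V)$ by Hoffman's bound. Since $Y$ is locally Lipschitz, the error bound holds.

If $G(\bar z)>0$ for some $\bar z\in K$, then Abadie's CQ fails, because by homogeneity every tangent vector satisfies $G(z)\le0$. $\square$

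## 5 MFCQ-type Conditions

Under MFCQ all the first-order conditions of Section 4 hold, but the second-order question remains. The next reduction combines two known phenomena. One is the hardness of detecting degenerate vertices of a knapsack polytope [19]. The other is that two multipliers cannot always be merged into one when the critical cone is a quadrant, which is why [4, 12] restrict the shape of that cone.

**Theorem 5.1.** *Let $\mathcal Q$ be a property of the constraints that is implied by CRCQ. Suppose that $\mathcal Q$ ensures SSOC for at least one multiplier, for every $C^2$ objective minimized locally at $x^*$. Then deciding $\mathcal Q$ is coNP-hard, even for systems that satisfy MFCQ and consist of linear inequalities and one quadratic inequality.*

*Proof.* Given positive integers $\alpha_1,\dots,\alpha_n,\gamma$, it is NP-complete to decide whether $\alpha^\top\beta=\gamma$ for some $\beta\in\{0,1\}^n$. In the variables $(t_1,u^1,t_2,u^2)$, consider at the origin the system

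$$
0\le u^1_i\le t_1,\qquad0\le u^2_i\le t_2,\qquad\alpha^\top(u^1+u^2)-\gamma(t_1+t_2)+t_1^2-t_2^2\le0. \tag{4}
$$

A direction with $t_1=t_2=1$ and small positive $u^1,u^2$ verifies MFCQ.

Suppose first that there is no solution $\beta$. We show that CRCQ holds. Fix a subset of the linear constraints. Their gradients span a space $W=W_1\oplus W_2$, with one summand for each block of variables. The gradient of the last constraint at the origin is $g=(-\gamma,\alpha,-\gamma,\alpha)$. If $g\notin W$, adding that constraint raises the rank by one at all nearby points.

If $g\in W$, then $(-\gamma,\alpha)\in W_1$. Since no $\alpha_i$ is zero, the subset contains a bound on every $u^1_i$. If it contained exactly one bound for each $i$, then $W_1$ would be orthogonal to some $(1,\beta)$ with $\beta\in\{0,1\}^n$, and $\beta$ would be a solution. So it contains both bounds for some $i$, and $W_1$ is the whole space. The same holds for $W_2$, and the rank is again constant.

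Suppose now that $\beta$ is a solution. Define the linear functions

$$
A=\sum_{\beta_i=0}\alpha_i(u_i^1+u_i^2),\qquad B=\sum_{\beta_i=1}\alpha_i(t_1-u_i^1+t_2-u_i^2),
$$

which are nonnegative on $\Omega$. The last constraint in (4) reads $B\ge A+t_1^2-t_2^2$. Take

$$
f_0=B+t_1(t_2-t_1).
$$

At a feasible point with $t_1\le t_2$, clearly $f_0\ge0$. If $t_1>t_2$, then $f_0\ge t_2(t_1-t_2)\ge0$. So the origin is a global minimizer.

The directions $(1,\beta,0,0)$ and $(0,0,1,\beta)$ are critical. If $\mu$ is the multiplier of the quadratic constraint, the Hessian of the Lagrangian takes the values $2(\mu-1)$ and $-2\mu$ on them. One of these is negative, so SSOC fails for every multiplier and $\mathcal Q$ cannot hold. $\square$

The theorem applies to CRCQ and RCRCQ [5, 26]. It also applies to the conditions Strong CRSC, Strong C-CRSC and Reformulated-McCormick studied in [6].

Condition (A2) is also implied by CRCQ and also ensures SSOC. It escapes Theorem 5.1 because it uses the gradient of the objective to select a single face of $\mathcal L$. This advantage persists on a Turing machine if a sufficient test is acceptable. Constant rank of the gradients in $\mathcal I\cup\mathcal A^+$ lies between CRCQ and (A2), by [4, Lemma 3.1]. It can be tested in randomized polynomial time by comparing the rank at $x^*$ with the rank at a random integer point.

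The matching upper bound rests on the following lemma, in which $J(d)=\{\ell\in\mathcal I\cup\mathcal A\mid g_\ell^\top d=0\}$.

**Lemma 5.1.** *Under MFCQ, second-order regularity holds if and only if, for every $d\in\mathcal L$ and every vector $w$ supported on $J(d)$,*

$$
\sum_\ell w_\ell g_\ell=0\quad\Longrightarrow\quad\sum_\ell w_\ell\,d^\top H_\ell d=0. \tag{5}
$$

*Proof.* Assume (5), and let $d$ be a critical direction at a local minimizer. Under MFCQ, some multiplier satisfies $d^\top\nabla^2_{xx}L\,d\ge0$ [17]. All multipliers are supported on $J(d)$, so by (5) they all give the same value.

Conversely, suppose that $d$ and $w$ violate (5). The point $x^*$ minimizes $f_0=-\sum_{j\in J(d)\cap\mathcal A}f_j$ on $\Omega$, and $d$ is critical. For small $\varepsilon$ of either sign there is a multiplier whose Lagrangian is $\varepsilon\sum_\ell w_\ell f_\ell$. One of the two signs violates SSOC. $\square$

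**Theorem 5.2.** *CRCQ and RCRCQ are coNP-complete. Among systems that satisfy MFCQ, second-order regularity is coNP-complete.*

*Proof.* Hardness follows from Theorem 5.1, since CRCQ and RCRCQ imply second-order regularity [5, 24, 26].

The rank of a family of polynomial gradients fails to be constant near $x^*$ exactly when some minor, of size greater than the rank at $x^*$, is a nonzero polynomial. Such a minor is nonzero at a point with integer coordinates in $[0,nD]$, where $n$ is the number of variables. The family and the point form a certificate of failure.

Now suppose that $d$ and $w$ violate (5). We may take $w$ from a rational basis, of polynomial length, of the relations supported on $J(d)$. The vector $d$ is a nonnegative combination of integer generators, of polynomial length, of the face $\{e\in\mathcal L\mid J(e)\supset J(d)\}$. The quadratic form $\sum_\ell w_\ell H_\ell$ does not vanish at $d$, so it is nonzero at a generator or at a sum of two generators. This vector and $w$ form a certificate of failure. $\square$

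## 6 Conclusions

For polynomial constraints of bounded degree, we located the constant rank, error bound, Guignard and Abadie conditions in exact complexity classes. We did the same for the weakest condition that ensures SSOC for all multipliers. That condition is as hard as Abadie's in general, and it becomes coNP-complete under MFCQ. The conditions of [4] involve only systems of equalities, and they admit a test with polynomially many exact arithmetic operations.

Two questions remain open. We do not know whether (A1) and (A2) can be decided in randomized polynomial time on a Turing machine. For the weakest conditions that ensure WSOC or SSOC for just one multiplier, we proved $\forall\exists\mathbb R$-hardness but no matching upper bound.
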